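# Symmetrizability and the quantum capacity under jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quantum channel with a second input controlled by a jammer, who knows the code and may entangle his inputs across channel uses. The sender's and receiver's systems are finite-dimensional. The jammer's system need not be, and he has no feedback and no cost constraint. We determine the quantum capacity without shared randomness. It is zero if the channel satisfies a single-letter symmetrizability condition, and otherwise it equals the regularized max-min coherent information. This is a quantum counterpart of the theorem of Ericson, Csiszár and Narayan. As a consequence, we prove the conjecture of Ahlswede, Bjelaković, Boche and Nötzel that shared randomness never increases the quantum capacity against a classical jammer. We also show that this statement fails for an entangling jammer. The main step characterizes the channels for which the regularized Chernoff divergence between the output sets of any two codewords vanishes. For classical messages, we obtain a single-letter positivity criterion when the input is a qubit and the jammer is finite-dimensional, and we exhibit two channels of zero capacity whose tensor product has positive capacity.

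## 1 Introduction

A code built for a known noise model can fail completely when an opponent chooses the noise. The standard model for this situation is the arbitrarily varying channel [BBT60], in which a jammer acts on every channel use. If the sender and receiver share random bits hidden from the jammer, he is no more harmful than an unknown memoryless channel. Without shared randomness he has a further attack: he can imitate the sender, so that the receiver cannot tell the true message from a fake one. The capacity then depends on whether this attack is possible.

**Symmetrizability for classical channels.** A channel $W(y|x,s)$ with jammer input $s$ is *symmetrizable* if some stochastic matrix $U$ satisfies
$$\sum_s W(y|x,s)\,U(s|x')=\sum_s W(y|x',s)\,U(s|x)\qquad\text{for all }x,x',y. \tag{1}$$
Ahlswede [Ahl78] showed that the capacity under the average error criterion is either zero or equal to the capacity with shared randomness. Ericson [Eri85] showed that (1) forces it to be zero, and Csiszár and Narayan [CN88] proved the converse. The result extends to channels with classical input and quantum output [AB07].

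**Quantum channels with a classical jammer.** Suppose that for each use the jammer picks a quantum channel from a given family, with closed convex hull $\mathscr C$. Write $Q_{\rm det}$ and $Q_{\rm rand}$ for the quantum capacities without and with shared randomness, and $C_{\rm det}$ for the classical capacity without it. Ahlswede, Bjelaković, Boche and Nötzel [ABBN13] proved that
$$Q_{\rm rand}=I(\mathscr C):=\lim_{n\to\infty}\frac1n\max_\rho\min_{\Psi\in\mathscr C}I_c(\rho,\Psi^{\otimes n}), \tag{2}$$
where $I_c$ is the coherent information. They also proved that $Q_{\rm det}=Q_{\rm rand}$ unless $C_{\rm det}=0$. For finite families, they described this exceptional case by infinitely many conditions, one for each block length and each finite set of input states. They conjectured that $Q_{\rm det}=Q_{\rm rand}$ holds without exception. The corresponding statement for classical messages is false [BN13].

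**Quantum channels with a quantum jammer.** The general model is a channel $\mathcal N$ from $AJ$ to $B$, in which the jammer prepares an arbitrary state on $J^n$. For finite-dimensional $J$, Boche, Deppe, Nötzel and Winter [BDNW18] extended both (2) and the dichotomy to this model. They left open which condition replaces (1), so the value of $Q_{\rm det}$ remained undetermined. Later coding theorems against quantum jammers use shared randomness or entanglement [Bel24, CYB25].

The missing piece is a question about discriminating sets of states. A codeword $\rho$ produces a convex set of possible outputs. To read a bit sent by repeating $\rho$ or $\rho'$, the receiver must solve an instance of adversarial channel discrimination [FFF25]. The generalized quantum Chernoff bound of Fang and Hayashi [FH25] identifies the optimal error exponent as the regularized Chernoff divergence between the two sets. In a communication problem the sender chooses the sets, and we need to know when she can make this divergence positive.

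There are three obstacles to a single-letter answer. First, the jammer knows both codewords as matrices, so his attack may depend on them jointly and nonlinearly. Second, the attack may change with the block length and need not factorize over the channel uses. Third, it need not be a physical operation on the codeword, since he can prepare $\rho^T$ as easily as $\rho$.

We show that none of these freedoms matters for the quantum capacity. The only relevant attack is given by a quantum channel $\mathcal S$ from $A$ to $J$ such that
$$\mathcal N(\rho\otimes\mathcal S(\rho'))=\mathcal N(\rho'\otimes\mathcal S(\rho))\qquad\text{for all states }\rho,\rho'\text{ on }A. \tag{3}$$
For infinite-dimensional $J$, we ask only that (3) hold with arbitrarily small error.

**Summary of main results.**

- (*Vanishing Chernoff divergence:*) Theorem 3.1 shows that $C_{\rm det}=0$ exactly when all these Chernoff divergences vanish. In that case, the tensor powers of one bilinear map defeat every code.
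- (*Quantum capacity:*) Theorem 4.1 shows that $Q_{\rm det}=0$ if (3) holds, and that $Q_{\rm det}=Q_{\rm rand}$ otherwise. The criterion is single-letter, while the rate (2) remains regularized.
- (*Classical jammers:*) Theorem 5.1 proves the conjecture of [ABBN13] for every family of channels between finite-dimensional systems. In Example 5.1, allowing the jammer to entangle his inputs lowers the capacity from at least $\log d-1$ to zero.
- (*Classical capacity:*) Theorem 6.1 gives single-letter criteria for $C_{\rm det}=0$ with a finite-dimensional jammer, covering all channels with qubit input. Theorem 6.2 shows that the general problem contains that of recognizing tensor-stable positive maps, and that $C_{\rm det}$ can be superactivated against a quantum jammer.

**Organization of the paper.** Section 2 sets up the model and a de Finetti lemma. Section 3 characterizes vanishing Chernoff divergence. Sections 4 and 5 determine the quantum capacity for quantum and classical jammers. Section 6 treats classical messages, and Section 7 lists the remaining questions.

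## 2 Preliminaries

### 2.1 Notations

The systems $A$ and $B$ are finite-dimensional, and $J$ is a separable Hilbert space. We write $\mathscr H(A)$ for the real space of Hermitian operators and $\mathscr D(A)$ for the set of states. The maximally mixed state on $A$ is $\pi$. The system $A'$ is a copy of $A$, and $\Omega$ is the maximally entangled state on $AA'$. Transposition is denoted by $T$. Logarithms have base two, and $h$ is the binary entropy.

Let $V$ be the space of real-linear maps $\mathscr H(A)\to\mathscr H(B)$. Since $\mathscr H(A^n)=\mathscr H(A)^{\otimes n}$ over the reals, $V^{\otimes n}$ is the space of real-linear maps $\mathscr H(A^n)\to\mathscr H(B^n)$. Tensor products of linear and bilinear maps are understood in this way.

### 2.2 Jammers, codes and capacities

Fix a channel $\mathcal N$ from $AJ$ to $B$. For a Hermitian trace-class operator $Z$ on $J$, put $\Gamma(Z):=\mathcal N(\,\cdot\otimes Z)\in V$. The channels available to the jammer on $n$ uses form the set
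$$\mathscr J_n:=\text{closure of }\big\{\Gamma^{\otimes n}(\sigma)=\mathcal N^{\otimes n}(\,\cdot\otimes\sigma):\ \sigma\in\mathscr D(J^n)\big\},\qquad \mathscr J_0:=\{1\}.$$

A *classical jammer* with an arbitrary family of channels is a special case. Choose a countable dense subfamily $\{\mathcal N_s\}$ and set
$$\mathcal N(X\otimes Z)=\sum_s\langle s|Z|s\rangle\,\mathcal N_s(X). \tag{4}$$
Then $\mathscr J_n$ is the closed convex hull of the products of $n$ members of the family. All error criteria below are affine and continuous, so passing to this hull changes nothing.

A *classical code* consists of states $\rho_1,\dots,\rho_M$ on $A^n$ and a POVM $\{D_i\}$ on $B^n$. Its error against $\Lambda\in\mathscr J_n$ is $1-\frac1M\sum_i\operatorname{Tr}D_i\Lambda(\rho_i)$. A *quantum code* consists of encoding and decoding channels $\mathcal E,\mathcal D$ for an $M$-dimensional system. Its error is one minus the entanglement fidelity of $\mathcal D\circ\Lambda\circ\mathcal E$ on the maximally mixed state. As in [ABBN13], the encoder may use private randomness. A *random code* is a probability distribution on codes, with the error averaged before the jammer optimizes.

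A rate $R$ is achievable if there are codes with $\liminf_n\frac1n\log M\ge R$ whose maximal error over $\mathscr J_n$ tends to zero. This defines $C_{\rm det}$, $Q_{\rm det}$ and $Q_{\rm rand}$. Sending basis states through a quantum code shows that $Q_{\rm det}\le C_{\rm det}$.

### 2.3 Useful lemmas

The following is the only capacity theorem that we import.

**Lemma 2.1** ([ABBN13]). *Let $\mathscr C$ be a compact convex set of channels from $A$ to $B$. Against the classical jammer with family $\mathscr C$, we have $Q_{\rm rand}=I(\mathscr C)$.*

For a single channel $\Psi$, this is the ordinary quantum capacity $Q(\Psi)$. Hence
$$I(\mathscr J_1)\le Q(\Psi)\qquad\text{for every }\Psi\in\mathscr J_1. \tag{5}$$

**Lemma 2.2** (Properties of the jammer's sets).

- (J1) *The set $\mathscr J_n$ is compact, convex and invariant under permutations of the uses. Moreover, $\mathscr J_m\otimes\mathscr J_n\subseteq\mathscr J_{m+n}$.*
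- (J2) *Let $\Lambda\in\mathscr J_{n+k}$, $\tau\in\mathscr D(A^k)$ and $0\le M\le I$ on $B^k$. Then $X\mapsto\operatorname{Tr}_{B^k}[(I\otimes M)\Lambda(X\otimes\tau)]$ is a nonnegative multiple of an element of $\mathscr J_n$.*
- (J3) *For $\Lambda\in\mathscr J_n$ and a set $S$ of uses, there is a marginal channel $\Lambda_S\in\mathscr J_{|S|}$ with $\operatorname{Tr}_{S^c}\circ\Lambda=\Lambda_S\circ\operatorname{Tr}_{S^c}$.*

*Proof.* Property (J1) is immediate. Suppose that $\Lambda$ comes from a jammer state $\sigma$. The map in (J2) is $\Gamma^{\otimes n}(\operatorname{Tr}_{J^k}[(I\otimes E)\sigma])$, where $0\le E\le I$ is defined by $\operatorname{Tr}EZ=\operatorname{Tr}M\mathcal N^{\otimes k}(\tau\otimes Z)$. In (J3), use the marginal of $\sigma$ on $S$. Both properties pass to the closure by compactness. ∎

The next lemma is a de Finetti theorem whose components inherit all the constraints of the original sequence. Reducing to the classical theorem through an informationally complete measurement is the method of [CFS02, BL09].

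**Lemma 2.3** (De Finetti limit). *Let $U$ be a finite-dimensional real vector space. Let $e_1,\dots,e_q$ span its dual, and put $u=\sum_je_j$. Let $K_n\subseteq U^{\otimes n}$ be compact convex sets such that $K_0=\{1\}$, $u^{\otimes n}=1$ on $K_n$, and*
$$(\mathrm{id}^{\otimes n}\otimes e_j)(K_{n+1})\subseteq\mathbb R_+K_n\qquad\text{for all }n,j. \tag{6}$$
*Let $\Theta_m\in K_m$ be permutation invariant, for $m$ in an infinite set. Then there is a probability measure $\mu$ on $\{\theta:\theta^{\otimes n}\in K_n\text{ for all }n\}$ such that, along a subsequence,*
$$(\mathrm{id}^{\otimes n}\otimes u^{\otimes(m-n)})(\Theta_m)\longrightarrow\int\theta^{\otimes n}\,d\mu(\theta)\qquad\text{for every }n.$$

*Proof.* By (6) and convexity, the left side lies in $K_n$. A diagonal argument gives limits $\Xi_n\in K_n$. They are permutation invariant and satisfy $(\mathrm{id}^{\otimes n}\otimes u)(\Xi_{n+1})=\Xi_n$.

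The map $e=(e_1,\dots,e_q):U\to\mathbb R^q$ is injective. Iterating (6) shows that $e^{\otimes n}(\Xi_n)$ is a probability vector. These vectors are the marginal laws of an exchangeable sequence $Y_1,Y_2,\dots$. By the classical de Finetti theorem, the sequence is i.i.d. conditionally on its limiting frequency vector $P$.

By (6) and permutation invariance, the law of $(Y_{k+1},\dots,Y_{k+n})$ given $Y_1,\dots,Y_k$ lies in the compact set $e^{\otimes n}(K_n)$. This law equals $\mathbb E[P^{\otimes n}\mid Y_1,\dots,Y_k]$, which converges almost surely to $P^{\otimes n}$ by martingale convergence. Thus, almost surely, $P^{\otimes n}\in e^{\otimes n}(K_n)$ for all $n$.

Write $P=e(\theta)$. Since $e^{\otimes n}$ is injective, we obtain $\theta^{\otimes n}\in K_n$ and $\Xi_n=\mathbb E\,\theta^{\otimes n}$. ∎

**Remark 2.1** (Application to channels). Choose states $\tau_1,\dots,\tau_t$ spanning $\mathscr H(A)$ and a POVM $\{M_y\}$ spanning $\mathscr H(B)$. By (J2), the lemma applies to $K_n=\mathscr J_n$ with $e_{a,y}(\Lambda)=\frac1t\operatorname{Tr}M_y\Lambda(\tau_a)$. Contraction with $u$ then gives the marginal channel of (J3). The same holds when a fixed number of uses is treated as one.

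## 3 Quantum Chernoff divergence between output sets

In this section we determine when the jammer can make every two codewords indistinguishable.

**Definition 3.1** (Output sets). For $\rho\in\mathscr D(A^\ell)$, let $\mathscr O(\rho):=\{\Lambda(\rho):\Lambda\in\mathscr J_\ell\}$. For $\rho,\rho'\in\mathscr D(A^\ell)$, define
$$\xi^\infty(\rho\|\rho'):=\lim_{m\to\infty}\frac1m\ \inf_{\substack{\omega\in\mathscr O(\rho^{\otimes m})\\ \omega'\in\mathscr O(\rho'^{\otimes m})}}\ \max_{0\le\alpha\le1}\big(-\log\operatorname{Tr}\omega^\alpha\omega'^{\,1-\alpha}\big).$$

By (J1), these sequences of sets are convex and stable under tensor product. Thus $\xi^\infty$ is the regularized Chernoff divergence of [FH25].

**Definition 3.2** (Confusion map). A *confusion map on $n$ uses* is a bilinear map $\Phi:\mathscr H(A^n)\times\mathscr H(A^n)\to\mathscr H(B^n)$ such that
$$\Phi(\rho,\cdot\,)\in\mathscr J_n\quad\text{and}\quad\Phi(\,\cdot,\rho)\in\mathscr J_n\qquad\text{for all }\rho\in\mathscr D(A^n).$$
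A confusion map $\varphi$ on one use is *stable* if $\varphi^{\otimes n}$ is a confusion map for every $n$.

The state $\Phi(\rho,\rho')$ is an output that the jammer can produce from either codeword. We do not require $\Phi$ to be symmetric.

**Theorem 3.1** (Vanishing Chernoff divergence). *The following are equivalent.*

- (a) *$C_{\rm det}(\mathcal N)=0$.*
- (b) *$\xi^\infty(\rho\|\rho')=0$ for all $\ell$ and all $\rho,\rho'\in\mathscr D(A^\ell)$.*
- (c) *$\mathscr O(\rho)\cap\mathscr O(\rho')\neq\emptyset$ for all $\ell$ and all $\rho,\rho'\in\mathscr D(A^\ell)$.*
- (d) *There is a stable confusion map.*

Clearly (c) implies (b). Section 3.1 shows that (a) and (b) each imply (c), and that (d) implies (a). Section 3.2 shows that (c) implies (d).

### 3.1 Proof of the coding implications

The first lemma adapts an idea of Kiefer and Wolfowitz [KW62].

**Lemma 3.1.** *Suppose that $\mathscr O(\rho_0)\cap\mathscr O(\rho_1)=\emptyset$ for some $\rho_0,\rho_1\in\mathscr D(A^\ell)$. Then $\xi^\infty(\rho_0\|\rho_1)>0$. Moreover, there are classical codes of positive rate whose error tends to zero uniformly over messages and jammers.*

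*Proof.* The two sets are compact and convex. Hence there are $0\le E\le I$, a real number $t$ and $0<\gamma\le\frac12$ such that $\operatorname{Tr}E\omega\le t-\gamma$ on $\mathscr O(\rho_0)$ and $\operatorname{Tr}E\omega\ge t+\gamma$ on $\mathscr O(\rho_1)$.

Encode $x\in\{0,1\}^m$ as $\bigotimes_i\rho_{x_i}$. Measure $\{I-E,E\}$ on each block to obtain bits $y_i$, and decode to the codeword that maximizes $\sum_ix_i(y_i-t)$.

Suppose that $x$ is sent. By (J2) and (J3), the state of block $i$ given $y_1,\dots,y_{i-1}$ lies in $\mathscr O(\rho_{x_i})$. The score of $x$ minus that of another codeword $x'$ is
$$\sum_{i:\,x_i\ne x_i'}(2x_i-1)(y_i-t).$$
Each term lies in an interval of length one and has conditional mean at least $\gamma$. By the Azuma–Hoeffding inequality, the sum is nonpositive with probability at most $e^{-2\gamma^2d_H(x,x')}$, where $d_H$ is the Hamming distance.

The Gilbert–Varshamov bound provides $\lfloor e^{\gamma^2m/4}\rfloor$ codewords at pairwise distance at least $m/4$. The error for each message is then at most $e^{-\gamma^2m/4}$. Other block lengths are handled by ignoring the extra uses.

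The two codewords $0^m$ and $1^m$ give a test whose errors are both at most $e^{-2\gamma^2m}$. By data processing, $\operatorname{Tr}\omega^{1/2}\omega'^{1/2}\le2e^{-\gamma^2m}$ for all their outputs $\omega,\omega'$. Hence $\xi^\infty(\rho_0\|\rho_1)>0$. ∎

To see that (d) implies (a), we use Ericson's argument. Take a code with $M\ge2$ messages, let $\Phi=\varphi^{\otimes n}$, and consider the two attacks $\frac1M\sum_j\Phi(\,\cdot,\rho_j)$ and $\frac1M\sum_i\Phi(\rho_i,\cdot\,)$. The probabilities of correct decoding under them add up to
$$\frac1{M^2}\sum_{i,j}\operatorname{Tr}\big[(D_i+D_j)\Phi(\rho_i,\rho_j)\big]\le1+\frac1M .$$
So one of the attacks causes an error of at least $1/4$.

### 3.2 Construction of a stable confusion map

Assume (c). The first two steps make the attack independent of the transmitted state. They rest on a principle also used in [CN88]: the jammer can be correlated with only a few codewords at once.

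**Step 1)** Fix $\ell$, states $\rho_1,\dots,\rho_r\in\mathscr D(A^\ell)$ and $\delta>0$. Equip $V^{\otimes\ell}$ with the Hilbert–Schmidt norm for linear maps, and let $\beta$ bound this norm on $\mathscr J_\ell$. Choose an integer $K>4\beta^2/\delta^2$.

A *superblock* consists of one block of $\ell$ uses for each string $c\in\{1,\dots,r\}^{2K}$. Its length is $\ell'=\ell r^{2K}$. On a superblock, define
$$\omega_k:=\bigotimes_c\rho_{c_k},\qquad k=1,\dots,2K.$$
On $m$ superblocks, define the two inputs
$$\bar\omega_m:=\frac1K\sum_{k\le K}\omega_k^{\otimes m},\qquad \bar\omega'_m:=\frac1K\sum_{j>K}\omega_j^{\otimes m}.$$

By (c), there are $\Theta_m,\Theta'_m\in\mathscr J_{\ell'm}$ with $\Theta_m(\bar\omega_m)=\Theta'_m(\bar\omega'_m)$. The inputs are invariant under permutations of the superblocks, so after averaging we may assume that both channels are too. By (J3), the equality passes to the marginals on the first $n$ superblocks.

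Applying Lemma 2.3 to one sequence and then to the other gives probability measures $\mu,\mu'$ on $\mathscr J_{\ell'}$ with
$$\frac1K\sum_{k\le K}\int\theta(\omega_k)^{\otimes n}\,d\mu(\theta)=\frac1K\sum_{j>K}\int\theta'(\omega_j)^{\otimes n}\,d\mu'(\theta')\qquad\text{for all }n.$$
A compactly supported measure is determined by its moments. Therefore the random states $\theta(\omega_k)$ and $\theta'(\omega_j)$ on the two sides have the same law, which we call $\nu$.

**Step 2)** For $\theta\in\mathscr J_{\ell'}$, let $f_\theta(c)\in\mathscr J_\ell$ be its marginal channel on block $c$. Regard $c$ as uniformly random. Call an index $k$ *good for $\theta$* if
$$\big\|\,\mathbb E[f_\theta\mid c_k,c_j]-\mathbb E[f_\theta\mid c_j]\,\big\|_{L^2}\le\delta\qquad\text{for all }j\neq k. \tag{7}$$

Consider the orthogonal Hoeffding decomposition $f_\theta=\sum_Sf_S$, where $S$ ranges over sets of coordinates. The function in (7) is $f_{\{k\}}+f_{\{j,k\}}$, and orthogonality gives
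$$\sum_k\max_{j\ne k}\|f_{\{k\}}+f_{\{j,k\}}\|_{L^2}^2\le2\|f_\theta\|_{L^2}^2\le2\beta^2 .$$
So for every $\theta$, at most $2\beta^2/\delta^2<K/2$ indices fail to be good.

It follows that each of the compact sets
$$\{\theta(\omega_k):\theta\in\mathscr J_{\ell'},\ k\le K\text{ good for }\theta\},\qquad\{\theta'(\omega_j):\theta'\in\mathscr J_{\ell'},\ j>K\text{ good for }\theta'\}$$
has $\nu$-measure greater than $1/2$. They therefore share a point $\theta(\omega_k)=\theta'(\omega_j)$. Restricting this equality to block $c$ gives
$$f_\theta(c)(\rho_{c_k})=f_{\theta'}(c)(\rho_{c_j})\qquad\text{for all }c. \tag{8}$$

Define $\Lambda_b:=\mathbb E[f_\theta\mid c_j=b]$ and $\Lambda'_a:=\mathbb E[f_{\theta'}\mid c_k=a]$, both in $\mathscr J_\ell$. The pair $(c_k,c_j)$ takes $r^2$ equally likely values, so (7) implies the pointwise bound $r\delta$. Averaging (8) over all $c$ with $(c_k,c_j)=(a,b)$ yields
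$$\|\Lambda_b(\rho_a)-\Lambda'_a(\rho_b)\|_2\le2r\delta .$$
Letting $\delta\to0$ and using compactness, we find $\Lambda_b,\Lambda'_a\in\mathscr J_\ell$ with
$$\Lambda_b(\rho_a)=\Lambda'_a(\rho_b)\qquad\text{for all }a,b\in\{1,\dots,r\}. \tag{9}$$

**Step 3)** Consider all assignments $\rho\mapsto(\Lambda_\rho,\Lambda'_\rho)\in\mathscr J_\ell\times\mathscr J_\ell$, with $\rho$ ranging over $\mathscr D(A^\ell)$. They form a compact space by Tychonoff's theorem. By (9), any finitely many of the closed conditions $\Lambda_{\rho'}(\rho)=\Lambda'_\rho(\rho')$ can be met together. Hence one assignment meets all of them. Put
$$\Phi(\rho,\rho'):=\Lambda_{\rho'}(\rho)=\Lambda'_\rho(\rho').$$
The first expression is affine in $\rho$ and the second is affine in $\rho'$. So $\Phi$ extends to a bilinear map, which is a confusion map on $\ell$ uses.

**Step 4)** Let $K_n$ be the set of confusion maps on $n$ uses. It is nonempty by Step 3. It is also compact, convex and invariant under permutations, so it contains a permutation invariant element.

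Let $U$ be the space of bilinear maps on one use. With $\tau_a$ and $M_y$ as in Remark 2.1, define
$$e_{a,b,y}(\varphi):=t^{-2}\operatorname{Tr}M_y\,\varphi(\tau_a,\tau_b).$$
These functionals span the dual of $U$, and their sum $u$ satisfies $u^{\otimes n}=1$ on $K_n$.

To check (6), take $\Phi\in K_{n+1}$ and set
$$\widetilde\Phi(X,Y):=\operatorname{Tr}_{B_{n+1}}\big[(I\otimes M_y)\,\Phi(X\otimes\tau_a,Y\otimes\tau_b)\big].$$
By (J2), for states $\rho,\rho'$ we have $\widetilde\Phi(\rho,\cdot\,)\in p(\rho)\mathscr J_n$ and $\widetilde\Phi(\,\cdot,\rho')\in p'(\rho')\mathscr J_n$ with nonnegative scalars $p(\rho),p'(\rho')$. Taking traces gives
$$p(\rho)=\operatorname{Tr}\widetilde\Phi(\rho,\rho')=p'(\rho').$$
Both scalars thus equal one constant, so $\widetilde\Phi\in\mathbb R_+K_n$.

Lemma 2.3 now provides $\varphi$ with $\varphi^{\otimes n}\in K_n$ for all $n$. This proves (d) and completes the proof of Theorem 3.1. ∎

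## 4 Quantum capacity for a quantum jammer

Stability is still a condition on all tensor powers. In this section we show that it reduces to complete positivity whenever quantum information can be sent with shared randomness.

**Definition 4.1** (Symmetrizable channel). The channel $\mathcal N$ is *symmetrizable* if
$$\inf_{\mathcal S}\ \max_{\rho,\rho'\in\mathscr D(A)}\big\|\mathcal N(\rho\otimes\mathcal S(\rho'))-\mathcal N(\rho'\otimes\mathcal S(\rho))\big\|_1=0, \tag{10}$$
where $\mathcal S$ ranges over quantum channels from $A$ to $J$.

**Theorem 4.1** (Quantum capacity without shared randomness). *Let $\mathcal N$ be a channel from $AJ$ to $B$, with $A,B$ finite-dimensional and $J$ separable. Then $Q_{\rm rand}(\mathcal N)=I(\mathscr J_1)$, and*
$$Q_{\rm det}(\mathcal N)=\begin{cases}0&\text{if }\mathcal N\text{ is symmetrizable},\\ Q_{\rm rand}(\mathcal N)&\text{otherwise.}\end{cases}$$

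**Remark 4.1** (Computability). For finite-dimensional $J$, the infimum in (10) is attained. Condition (3) is linear in the Choi matrix of $\mathcal S$. Symmetrizability is then a semidefinite feasibility problem in one matrix of size $|A||J|$.

### 4.1 From stability to complete positivity

Call a linear map $L:\mathscr H(A)\to V$ *realizable* if it is a limit of maps $\Gamma\circ\mathcal S$, with $\mathcal S$ a channel from $A$ to $J$. Define the closed convex cone
$$\mathscr K:=\text{closure of }\{(\Gamma\otimes\mathrm{id})(\sigma):\ \sigma\ge0\text{ trace class on }JA'\}\subseteq V\otimes\mathscr H(A').$$

**Lemma 4.1.** *If $L$ maps states into $\mathscr J_1$ and $(L\otimes\mathrm{id})(\Omega)\in\mathscr K$, then $L$ is realizable.*

*Proof.* Take $\sigma_k\ge0$ with $(\Gamma\otimes\mathrm{id})(\sigma_k)\to(L\otimes\mathrm{id})(\Omega)$. The functional $\Lambda\mapsto\operatorname{Tr}\Lambda(\pi)$, composed with either $\Gamma$ or $L$, is the trace. Applying it to the first factor shows that the marginals $\sigma_{k,A'}$ converge to the maximally mixed state.

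For large $k$, conjugate $\sigma_k$ by $(|A|\sigma_{k,A'})^{-1/2}$. This operator tends to the identity, so the limit is unchanged. The conjugated operator is the Choi state $(\mathcal S_k\otimes\mathrm{id})(\Omega)$ of a channel $\mathcal S_k$. Since $L\mapsto(L\otimes\mathrm{id})(\Omega)$ is a linear isomorphism, $\Gamma\circ\mathcal S_k\to L$. ∎

Call a channel $\Psi$ from $A$ to $B$ *distillable* if there are states $\rho_k$ on $A\otimes A^{n_k}$ and completely positive maps $\mathcal D_k$ from $B^{n_k}$ to $A'$ such that
$$\Omega_k:=\big(\mathrm{id}_A\otimes(\mathcal D_k\circ\Psi^{\otimes n_k})\big)(\rho_k)\longrightarrow\Omega . \tag{11}$$
Every channel with $Q(\Psi)>0$ is distillable. The maps $\mathcal D_k$ need not preserve the trace, so postselection is allowed.

Müller-Hermes, Reeb and Wolf [MRW16] used distillation to turn positivity of all tensor powers into complete positivity. We apply their idea to a confusion map.

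**Lemma 4.2.** *If $\mathcal N$ is symmetrizable, then it has a stable confusion map. The converse holds if every channel in $\mathscr J_1$ is distillable.*

*Proof.* Let $\mathcal S_k$ approach the infimum in (10). Along a subsequence, the maps $\varphi_k(X,Y):=\mathcal N(X\otimes\mathcal S_k(Y))$ converge to a symmetric bilinear map $\varphi$. For each state $\rho$ on $A^n$,
$$\varphi_k^{\otimes n}(\,\cdot,\rho)=\Gamma^{\otimes n}(\mathcal S_k^{\otimes n}(\rho))\in\mathscr J_n.$$
Taking the limit and using symmetry shows that $\varphi$ is a stable confusion map.

Conversely, let $\varphi$ be a stable confusion map, and put $L(X):=\varphi(X,\cdot\,)$. Let $\mathrm{ev}:V\to\mathscr H(B)$ denote evaluation at $\pi$. Then
$$\mathrm{ev}\circ L=\varphi(\,\cdot,\pi)=:\Psi,\qquad\mathrm{ev}\circ\Gamma=\mathcal N(\pi\otimes\cdot\,)=:\mathcal M .$$
Here $\mathcal M$ is a channel from $J$ to $B$. The channel $\Psi$ lies in $\mathscr J_1$, so it is distillable.

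With the notation of (11) and $n=n_k$, we have
$$(L\otimes\mathrm{id})(\Omega_k)=\big(\mathrm{id}_V\otimes(\mathcal D_k\circ\mathrm{ev}^{\otimes n})\big)\big(L^{\otimes(n+1)}(\rho_k)\big). \tag{12}$$
By stability, $L^{\otimes(n+1)}(\rho_k)\in\mathscr J_{n+1}$, so it is a limit of elements $\Gamma^{\otimes(n+1)}(\sigma)$. The outer map in (12) sends such an element to
$$(\Gamma\otimes\mathrm{id})\Big[\big(\mathrm{id}_J\otimes(\mathcal D_k\circ\mathcal M^{\otimes n})\big)(\sigma)\Big].$$
The operator in square brackets is positive. Hence (12) lies in $\mathscr K$, and so does its limit $(L\otimes\mathrm{id})(\Omega)$. By Lemma 4.1, $L$ is realizable.

The same argument applies with the two arguments of $\varphi$ exchanged. We obtain channels $\mathcal S_k,\mathcal S'_k$ with
$$\mathcal N(Y\otimes\mathcal S_k(X))\to\varphi(X,Y),\qquad\mathcal N(X\otimes\mathcal S'_k(Y))\to\varphi(X,Y).$$
For $\bar{\mathcal S}_k=\frac12(\mathcal S_k+\mathcal S'_k)$, this gives
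$$\mathcal N(X\otimes\bar{\mathcal S}_k(Y))\to\tfrac12\big(\varphi(X,Y)+\varphi(Y,X)\big).$$
The limit is symmetric, which proves (10). ∎

### 4.2 Removing the shared randomness

The next lemma is known for classical jammers [ABBN13] and for finite-dimensional $J$ [BDNW18]. We keep Ahlswede's device of sending the random seed in a prefix [Ahl78]. To make the seed short without any bound on $|J|$, we use a concatenated code.

**Lemma 4.3** (Dichotomy). *We have $Q_{\rm rand}(\mathcal N)=I(\mathscr J_1)$. If $C_{\rm det}(\mathcal N)>0$, then also $Q_{\rm det}(\mathcal N)=I(\mathscr J_1)$.*

*Proof.* The jammer can use any product of channels from $\mathscr J_1$. Hence $Q_{\rm det}\le Q_{\rm rand}\le I(\mathscr J_1)$ by Lemma 2.1. For the lower bounds, fix $0<R<I(\mathscr J_1)$. Fix also $\eta>0$ so small that $\kappa:=h(2\eta)+4\eta<1$.

**Step 1)** By Lemma 2.1, there is a random code of some length $\ell$ for $b=\lceil\ell R\rceil$ qubits whose error against every $\Psi^{\otimes\ell}$, $\Psi\in\mathscr J_1$, is at most $\eta^2/2$. To obtain this exact dimension, restrict a larger code to a random subspace. By Carathéodory's theorem, the random code may be taken to have finite support.

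Form a *group* of $g$ such blocks. The sender permutes its $g\ell$ uses uniformly at random, and the receiver undoes the permutation. On average, each block then sees the marginal on $\ell$ uses of a permutation invariant element of $\mathscr J_{g\ell}$.

By Lemma 2.3, every limit point of such marginals as $g\to\infty$ is a mixture of channels $\Psi^{\otimes\ell}$. We can therefore fix $g$ so that each block has average error at most $\eta^2$ against every jammer.

Now take $m$ blocks, with $m$ a multiple of $g$. Use the same seed $z$, consisting of the inner code and the permutation, in every group. The number of possible seeds does not depend on $m$.

For a fixed attack, we obtain a channel $\mathcal T_z$ on $m$ registers of $b$ qubits each. Expand its Stinespring isometry in Pauli operators as
$$W_z=\sum_PP\otimes|e_{z,P}\rangle .$$
The numbers $\|e_{z,P}\|^2$ are the outcome probabilities of a Bell measurement on the Choi state of $\mathcal T_z$. By (J3), the probability that $P$ acts nontrivially on register $i$ is the error of block $i$. Let $|P|$ be the number of registers on which $P$ acts nontrivially. Markov's inequality gives
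$$\mathbb E_z\sum_{|P|>\eta m}\|e_{z,P}\|^2\le\eta . \tag{13}$$

**Step 2)** There are fewer than $2^{mh(2\eta)}4^{2\eta mb}\le2^{\kappa mb}$ nonidentity Pauli operators with $|P|\le2\eta m$. Put $s=\lceil\kappa mb\rceil$. Each of these operators commutes with a uniformly random stabilizer group of rank $s$ with probability at most $2^{-s}$. So there is such a group for which all Pauli operators with $|P|\le\eta m$ have distinct syndromes.

Choose a syndrome $v\in\{0,1\}^s$ uniformly at random, and encode $mb-s$ qubits into its eigenspace, with projector $\Pi_v$. The receiver, who knows $v$, performs syndrome decoding.

Split $W_z=W_z^{\le}+W_z^{>}$ according to whether $|P|\le\eta m$. The decoder corrects $W_z^{\le}$ exactly. After decoding, only $W_z^>$ can therefore contribute a component orthogonal to the target maximally entangled state. So the error is at most
$$\operatorname{Tr}\big[(W_z^{>})^\dagger W_z^{>}\,\Pi_v\big]/\operatorname{Tr}\Pi_v .$$
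Since $\sum_v\Pi_v=I$, its average over $v$ is $\sum_{|P|>\eta m}\|e_{z,P}\|^2$.

By (13), we have a random code of length $m\ell$ with error at most $\eta$ and rate at least $(1-\kappa)R-o(1)$. Its seed $(z,v)$ has at most $\kappa(R+1)m\ell+O(1)$ bits.

**Step 3)** Suppose that $C_{\rm det}>0$. By Theorem 3.1 and Lemma 3.1, there are classical codes of some rate $R_0>0$ whose error vanishes uniformly over messages. The sender draws $(z,v)$ privately and transmits it in a prefix with such a code.

The total error is at most the probability of decoding the seed wrongly, plus the error of the main block decoded with the correct seed. By (J3), the marginal channel on the main block does not depend on the prefix. We thus obtain codes without shared randomness, with error $\eta+o(1)$ and rate at least
$$\frac{(1-\kappa)R}{1+\kappa(R+1)/R_0}-o(1).$$

In both Steps 2 and 3, padding covers all large block lengths. Letting $\eta\to0$ slowly with the block length shows that $R$ is achievable. ∎

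### 4.3 Proof of Theorem 4.1

The formula for $Q_{\rm rand}$ is part of Lemma 4.3. If $\mathcal N$ is symmetrizable, Lemma 4.2 and Theorem 3.1 give $Q_{\rm det}\le C_{\rm det}=0$.

Suppose that $\mathcal N$ is not symmetrizable. We may assume that $Q_{\rm rand}>0$. By (5), every channel in $\mathscr J_1$ is then distillable, so Lemma 4.2 excludes a stable confusion map. Theorem 3.1 gives $C_{\rm det}>0$, and Lemma 4.3 gives $Q_{\rm det}=Q_{\rm rand}$. ∎

## 5 Quantum capacity for a classical jammer

For a classical jammer, a symmetrizing channel amounts to a measurement, and a measurement cannot carry quantum information. This proves the conjecture of [ABBN13].

**Theorem 5.1** (Shared randomness does not help). *Consider any nonempty family of channels between two finite-dimensional systems, with closed convex hull $\mathscr C$. Against the classical jammer with this family,*
$$Q_{\rm det}=Q_{\rm rand}=\lim_{n\to\infty}\frac1n\max_\rho\min_{\Psi\in\mathscr C}I_c(\rho,\Psi^{\otimes n}).$$

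*Proof.* Represent the family by (4), so that $\mathscr J_1=\mathscr C$. By Theorem 4.1, it suffices to show that symmetrizability forces $Q_{\rm rand}=0$.

Let $\mathcal S_k$ approach the infimum in (10). Along a subsequence, $\mathcal N(\,\cdot\otimes\mathcal S_k(\pi))$ converges to some $\Psi\in\mathscr C$. By (10),
$$\Psi(\rho)=\lim_k\mathcal N(\pi\otimes\mathcal S_k(\rho))=\lim_k\sum_s\langle s|\mathcal S_k(\rho)|s\rangle\,\mathcal N_s(\pi).$$
Thus $\Psi$ is a limit of measure-and-prepare channels, and so it is entanglement breaking. Hence $Q(\Psi)=0$, and (5) gives $Q_{\rm rand}=0$. ∎

The restriction to classical jammers is necessary.

**Example 5.1** (Random ordering). Let $A=J=\mathbb C^d$ with $d\ge3$, and let $B=\mathbb C^d\otimes\mathbb C^d$. With $F$ the swap operator, put
$$\mathcal N_p(X):=pX+(1-p)FXF,\qquad0\le p\le1.$$
The receiver obtains both inputs, in an unknown order.

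For each $\sigma$, the channel $\mathcal N_p(\,\cdot\otimes\sigma)$ is a mixture of two channels, each with coherent information $\log d$ on the input $\pi$. Mixing lowers the coherent information by at most $h(p)\le1$. So $Q_{\rm rand}(\mathcal N_p)\ge\log d-1$.

Suppose that $\mathcal S$ satisfies (3), and put $\Delta=\rho-\rho'$. The two output marginals of (3) give
$$p\Delta=(1-p)\mathcal S(\Delta),\qquad(1-p)\Delta=p\,\mathcal S(\Delta).$$
This forces $p=\frac12$, in which case $\mathcal S=\mathrm{id}$ works. By Theorem 4.1,
$$Q_{\rm det}(\mathcal N_{1/2})=0,\qquad Q_{\rm det}(\mathcal N_p)\ge\log d-1\quad\text{for }p\ne\tfrac12.$$
In particular, $Q_{\rm det}$ is discontinuous.

Now restrict the jammer of $\mathcal N_{1/2}$ to states that are fully separable across the uses. He becomes a classical jammer with the same set $\mathscr J_1$, and Theorem 5.1 gives $Q_{\rm det}\ge\log d-1$. The loss of capacity is therefore due entirely to entanglement between his inputs.

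## 6 Classical capacity and tensor-stable positive maps

For classical messages, unphysical attacks such as transposition do matter. A linear map $\mathcal P$ between matrix algebras is *tensor-stable positive* if $\mathcal P^{\otimes n}$ is positive for every $n$. It is *trivial* if $\mathcal P$ or $\mathcal P\circ T$ is completely positive. It is shown in [MRW16] that all tensor-stable positive maps on $2\times2$ matrices are trivial, and that a nontrivial one in any dimension would imply bound entanglement with non-positive partial transpose.

**Theorem 6.1** (Single-letter criteria). *Let $J$ be finite-dimensional.*

1. *If every channel in $\mathscr J_1$ is distillable, then $C_{\rm det}(\mathcal N)=0$ if and only if $\mathcal N$ is symmetrizable.*
2. *Suppose that every tensor-stable positive map with input system $A$ is trivial, as is the case for a qubit. Then $C_{\rm det}(\mathcal N)=0$ if and only if*
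$$\mathcal N(\rho'\otimes\mathcal S(\rho))=\mathcal N(\rho\otimes\mathcal S'(\rho'))\qquad\text{for all }\rho,\rho'\in\mathscr D(A) \tag{14}$$
*for some maps $\mathcal S,\mathcal S'$, each of which is a channel or a channel preceded by transposition.*

*Proof.* The first part follows from Theorem 3.1 and Lemma 4.2.

For the second part, suppose that (14) holds. All tensor powers of $\mathcal S$ and of $\mathcal S'$ map states to states. So the common value in (14) is a stable confusion map, and $C_{\rm det}=0$.

Conversely, let $\varphi$ be a stable confusion map, and put $L(X)=\varphi(X,\cdot\,)$. We claim that $L$ or $L\circ T$ is realizable. Suppose that neither is.

By Lemma 4.1, some linear functional is nonnegative on $\mathscr K$ and negative at $(L\otimes\mathrm{id})(\Omega)$. Write it as $Z\mapsto\operatorname{Tr}\Omega\,(G\otimes\mathrm{id})(Z)$, with a linear map $G:V\to\mathscr H(A)$. Nonnegativity on $\mathscr K$ says that $((G\circ\Gamma)^\dagger\otimes\mathrm{id})(\Omega)\ge0$, so $G\circ\Gamma$ is completely positive. The negative value shows that $G\circ L$ is not.

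In the same way, we find $G'$ such that $G'\circ\Gamma$ is completely positive and $G'\circ L\circ T$ is not. Put $\mathcal P:=(G\oplus G')\circ L$. Neither $\mathcal P$ nor $\mathcal P\circ T$ is completely positive.

For every state $\rho$ on $A^n$, stability gives a state $\sigma$ with $L^{\otimes n}(\rho)=\Gamma^{\otimes n}(\sigma)$. Hence
$$\mathcal P^{\otimes n}(\rho)=\big((G\oplus G')\circ\Gamma\big)^{\otimes n}(\sigma)\ge0 .$$
So $\mathcal P$ is a nontrivial tensor-stable positive map. This contradiction proves the claim.

Since the set of channels from $A$ to $J$ is compact, $L=\Gamma\circ\mathcal S$ with $\mathcal S$ of the stated form. The other argument of $\varphi$ gives $\mathcal S'$, and (14) follows. ∎

**Remark 6.1** (Finite families with qubit input). For a classical jammer, only the diagonal entries of $\mathcal S(\rho)$ and $\mathcal S'(\rho)$ matter, and these define POVMs. Averaging the two POVMs, we find that a finite family $\{\mathcal N_s\}$ with qubit input has $C_{\rm det}=0$ exactly when some POVM $\{M_s\}$ makes
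$$\sum_s\operatorname{Tr}(M_s\rho')\,\mathcal N_s(\rho)$$
symmetric in $\rho$ and $\rho'$. For such families, one semidefinite program replaces the infinite sequence of conditions in [ABBN13].

Tensor-stable positivity cannot be avoided in general. Let $\mathcal P$ be a positive trace-preserving map from $A$ to a finite-dimensional $J$, and let $\{M_y\}$ be an informationally complete POVM on $J$. Define a channel $\mathcal N_{\mathcal P}$ that measures $A$ with $\{\mathcal P^\dagger(M_y)\}$, measures $J$ with $\{M_y\}$, and outputs the unordered pair of results.

**Theorem 6.2** (Reduction and superactivation). *We have $C_{\rm det}(\mathcal N_{\mathcal P})=0$ if and only if $\mathcal P$ is tensor-stable positive. Moreover, for the identity and the transposition on a qubit,*
$$C_{\rm det}(\mathcal N_{\rm id})=C_{\rm det}(\mathcal N_T)=0,\qquad C_{\rm det}(\mathcal N_{\rm id}\otimes\mathcal N_T)>0 .$$

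*Proof.* If $\mathcal P$ is tensor-stable positive, the symmetric map $(X,Y)\mapsto\mathcal N_{\mathcal P}(X\otimes\mathcal P(Y))$ is a stable confusion map. Theorem 3.1 then gives all the zero capacities.

By Lemma 3.1, the remaining assertions follow from one claim. Let $\mathcal P_1,\dots,\mathcal P_n$ be positive trace-preserving maps, none constant on states, whose tensor product is not positive. Then $\bigotimes_i\mathcal N_{\mathcal P_i}$ has two inputs with disjoint output sets. Constant maps are completely positive, so excluding them loses nothing.

To a Hermitian operator $Z$ on the $n$ jammer systems, associate the homogeneous polynomial of degree $n$
$$\widehat Z(x):=\sum_{y_1,\dots,y_n}\operatorname{Tr}\big[Z\,(M_{y_1}\otimes\cdots\otimes M_{y_n})\big]\,x_{1,y_1}\cdots x_{n,y_n}.$$
The map $Z\mapsto\widehat Z$ is injective, and setting all variables to one gives $\operatorname{Tr}Z$. For an input $\rho$ and a jammer state $\sigma$, the generating polynomial of the output distribution is $\widehat Z\,\widehat\sigma$, where $Z=(\bigotimes_i\mathcal P_i)(\rho)$.

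Choose $\rho$ so that $Z$ is not positive. For a product input $\rho'=\bigotimes_i\tau_i$, the corresponding polynomial $\widehat{Z'}$ is a product of $n$ linear forms. Each $\mathcal P_i$ takes infinitely many values on states, and distinct values give nonproportional forms. We can therefore choose the $\tau_i$ so that $\widehat{Z'}$ is coprime to $\widehat Z$.

If the two output sets met, there would be states $\sigma,\sigma'$ with $\widehat Z\,\widehat\sigma=\widehat{Z'}\,\widehat{\sigma'}$. By unique factorization, $\widehat Z$ would divide $\widehat{\sigma'}$. The two have the same degree and normalization, so $Z=\sigma'\ge0$, a contradiction. ∎

Such superactivation is impossible for classical channels, because a product of solutions of (1) is again a solution.

## 7 Discussion

We have shown that a single-letter condition decides whether the quantum capacity of a jammed channel survives the removal of shared randomness. The proof begins with the vanishing of the Chernoff divergence between output sets, extracts one bilinear attack, and uses the channel's ability to carry entanglement to show that this attack is physical. Against a classical jammer, the capacity always survives.

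For classical messages with inputs of dimension at least three, our general characterization still involves all tensor powers of one map. Theorems 6.1 and 6.2 tie any further simplification to the structure of tensor-stable positive maps, which we do not determine. Our proof also uses compactness, so it gives no explicit block length. It would be useful to bound the best Chernoff divergence per channel use from below in terms of the infimum in (10) and $Q_{\rm rand}$.

Two other jammer models need different arguments. A jammer with a total cost constraint, as in [CN88], can concentrate his budget on a few uses. An adaptive jammer who receives the channel's environment, as in [FFF25], can learn about earlier inputs. In both cases property (J3) can fail.
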